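# Optimal feedback is easier to approximate with noisy dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted stochastic control in continuous time, where the action may affect both the drift and the noise. Robertson, Newton and Szepesvári showed that uniformly elliptic noise places the value function of a regular policy in a Matérn reproducing kernel Hilbert space (RKHS). Optimal policies, however, are often discontinuous. We determine how much is lost by replacing them with regular ones.

Suppose that the noise is uniformly elliptic and that the coefficients are bounded, with Hölder smoothness $s\in(0,2]$ in the state. We prove that any controller whose actions are optimal *somewhere within distance $\delta$* of the current state loses only $O(\delta^s)$, even if an adversary chooses among these actions. For smooth coefficients the loss is therefore of second order, with no margin assumption, whereas classical regularity theory gives $\delta^\alpha$ for a small $\alpha$. The proof rests on a Harnack inequality for action gaps. In particular, smoothing an optimal policy at scale $\delta$ costs $O(\delta^s)$. This rate is sharp, and without noise the loss need not tend to zero.

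We also show that a uniformly $\epsilon$-accurate estimate of the optimal value function, together with the coefficients, yields a policy with loss $O(\epsilon^{s/(s+2)})$. Finally, for periodic problems with finitely many actions and a simulator that can start anywhere, we learn a smooth $\epsilon$-optimal randomized policy in simulator time $\tilde O(\epsilon^{-2-d/s})$. This is optimal in $\epsilon$ up to a logarithm.

**Keywords:** Controlled diffusions, continuous time reinforcement learning, Hamilton–Jacobi–Bellman equation, action gaps, Harnack inequality.

## 1. Introduction

Consider a state in $\mathbb R^d$ that evolves according to

$$dX_t=\mu(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x_0, \tag{1}$$

where $W$ is a Wiener process. The controller chooses the actions $u_t$ to maximize

$$J=\mathbb E\int_0^\infty e^{-\beta t}r(X_t,u_t)\,dt. \tag{2}$$

Robertson et al. (2026) observed that noise makes policy evaluation amenable to kernel methods. If the noise is uniformly elliptic and the closed-loop coefficients are smooth, the value function of the policy lies in a Matérn RKHS. They proposed this as a basis for policy improvement and for end-to-end learning.

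The obstacle is that optimal and greedy policies jump from one action to another, however smooth the problem is. A learned policy, which is smoothed or stored in a finite table, plays at $x$ an action that was right for some nearby point $y$. So does a controller with an inexact sensor. What is the cost of such an error when $|y-x|\le\delta$?

In a benign example the cost is $\delta^2$. The optimal action switches across a smooth surface, the state spends time of order $\delta$ near it, and a mistake there costs order $\delta$ per unit time. This reasoning is unavailable when the action affects the noise. The cost of a mistake then involves the Hessian of the optimal value function, for which the general theory provides only Hölder continuity, with a small exponent $\alpha$. Moreover, a controller that switches between diffusion matrices can concentrate the state on sets of small volume. The classical estimates give a loss of $\delta^\alpha$.

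We show that the benign answer is nevertheless correct for bounded smooth coefficients. The proof compares the cost of an action at $x$ with its average cost over a neighborhood of radius $R\gg\delta$. An action that is optimal near $x$ costs only a small fraction of that average, up to lower order terms. On the other hand, along any controlled trajectory the two quantities have nearly the same expected total. Both statements can hold only if the total is $O(R^2)$.

### Contributions

All upper bounds assume uniformly elliptic noise and bounded coefficients of smoothness $s\in(0,2]$. The discount rate $\beta>0$ is arbitrary.

- Adversarial errors of size $\delta$ in the state given to an optimal policy cost $O(\delta^s)$, for any compact action set (Theorem 3). This follows from a margin inequality that every controller satisfies (Theorem 4).
- Smooth randomized policies with Lipschitz constant $O(L)$ achieve loss $O(L^{-s})$ from every initial state. For smoother coefficients we also bound the Matérn norm of their value functions (Corollary 7). The loss bound is sharp, and it fails without noise (Proposition 9).
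- Given the coefficients, a uniform error $\epsilon$ in the optimal value function translates into a policy with loss $O(\epsilon^{s/(s+2)})$ (Theorem 10).
- For periodic problems with finitely many actions and arbitrary simulator resets, we give an algorithm that returns a smooth policy and has nearly minimax simulation cost (Theorem 11 and Proposition 13).

### Related literature

Robertson et al. (2026) is our starting point. They treat a fixed regular policy. Krylov (1980, Chapter 5) constructs nearly optimal Markov controls, and Pradhan and Yüksel (2024) prove that Lipschitz and smooth policies are nearly optimal for drift control. These results are qualitative. We know of no earlier rate in our setting beyond the bound $\delta^\alpha$ implied by the theory of Evans (1982), Krylov (1982), Safonov (1988) and Caffarelli (1989). The obstructions to continuous feedback and the sensitivity to measurement errors in deterministic control are classical (Sontag, 1999).

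A separate literature compares the optimal values of a continuous problem and its discretization (Krylov, 1997, 2012; Jakobsen et al., 2019). There the controller is optimized again after discretizing, while here the feedback law is fixed and its input is corrupted. Mou (2026) uses ellipticity to obtain oracle inequalities for model-free drift control, in terms of the approximation errors of given function classes.

Fast rates for plug-in decision rules usually rest on a margin, action-gap or similar condition (Audibert and Tsybakov, 2007; Farahmand, 2011; Wang et al., 2026). Theorem 4 is a spatial analogue that follows from the dynamics. Theorem 10 is a continuous time counterpart of the greedy policy bound of Singh and Yee (1994).

We borrow three techniques. Averages of translates of a solution were used by Krylov (1997) and Caffarelli and Silvestre (2011). Our second test function is a form of Bernstein's method. Lemma 16 is a standard point selection argument.

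## 2. Preliminaries and problem formulation

We write $B_\rho(x)$ for a closed ball, $B_\rho=B_\rho(0)$, $|\cdot|$ for the Euclidean or Frobenius norm, and $A:Y=\operatorname{Tr}(AY)$. The Hölder seminorm of exponent $\alpha$ on a set $B$ is $[f]_{\alpha,B}$. Put $\|f\|_s=\|f\|_\infty+[f]_{s,\mathbb R^d}$ for $s\le1$, and $\|f\|_s=\|f\|_\infty+\|\nabla f\|_{s-1}$ for $1<s\le2$.

The action set $U$ is a compact metric space. Let $A=\frac12\sigma\sigma^T$ and

$$L_a\phi(x)=A(x,a):\nabla^2\phi(x)+\mu(x,a)\cdot\nabla\phi(x).$$

**Assumption 1 (Hölder coefficients)** *The functions $\mu,A,r$ are jointly continuous. For some $s\in(0,2]$ and $M<\infty$, we have $\|\mu(\cdot,a)\|_s,\|A(\cdot,a)\|_s,\|r(\cdot,a)\|_s\le M$ for all $a\in U$.*

**Assumption 2 (Uniformly elliptic noise)** *For some $\theta>0$, we have $\theta I\preceq A(x,a)\preceq\theta^{-1}I$ for all $x,a$.*

Both assumptions are in force throughout, except in Proposition 9(ii). Unless stated otherwise, constants $C,c>0$ and those in $O(\cdot)$ depend only on $d,s,M,\theta,\beta$.

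We allow randomized actions in the usual relaxed sense. For a probability measure $\pi$ on $U$, write $f(x,\pi)=\int f(x,a)\,\pi(da)$. A *control* is a progressively measurable process $(\pi_t)$ of such measures, together with a weak solution of

$$dX_t=\mu(X_t,\pi_t)\,dt+\big(2A(X_t,\pi_t)\big)^{1/2}dW_t,\qquad X_0=x_0.$$

Its return $J$ is defined as in (2). A *policy* sets $\pi_t=\pi(X_t)$ for a measurable map $\pi$. Weak solutions exist for every policy (Krylov, 1980, Section 2.6). They need not be unique, and our bounds hold for all of them. When the return is unique we denote it by $V^\pi(x_0)$. The optimal value $V(x_0)$ is the supremum of $J$ over all controls, and the *loss* of a control is $V(x_0)-J$.

To cover estimated models, we also run controls in a *system with error $\eta\ge0$*. This means that $X$ and $J$ are generated by measurable coefficients $\mu',A',r'$, with $A'\succeq0$, each uniformly within $\eta$ of $\mu,A,r$. The symbols $V$ and $L_a$ always refer to the nominal coefficients.

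The *occupation measure* of a control is the measure $\xi$ on $\mathbb R^d\times U$, of mass $1/\beta$, given by

$$\int f\,d\xi=\mathbb E\int_0^\infty e^{-\beta t}f(X_t,\pi_t)\,dt.$$

For $\phi\in C_b^2(\mathbb R^d)$, Itô's formula gives $\int(\beta\phi-L_a'\phi)\,d\xi=\phi(x_0)$, where $L'_a$ is the generator of the system being run. Hence

$$\Big|\int L_a\phi\,d\xi\Big|\le2\|\phi\|_\infty+\frac\eta\beta\big(\|\nabla\phi\|_\infty+\|\nabla^2\phi\|_\infty\big). \tag{3}$$

## 3. Elliptic PDE theory

### 3.1. Regularity of the optimal value

The Hamilton–Jacobi–Bellman (HJB) equation of the problem is

$$\beta V(x)=\max_{a\in U}\big[r(x,a)+L_aV(x)\big]. \tag{4}$$

We need one result from nonlinear elliptic theory. See Safonov (1988) and, for part (i), also Theorems 6.6 and 8.1 of Caffarelli and Cabré (1995).

**Theorem 1 (Evans, Krylov, Safonov, Caffarelli)** *There is $\alpha_0=\alpha_0(d,\theta)\in(0,1)$ such that the following hold for $0<\alpha\le\alpha_0$.*

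*(i) Let $F(Y,y)$, defined for symmetric matrices $Y$ and $y\in B_2$, be convex in $Y$ and satisfy*

$$\theta\operatorname{Tr}Z\le F(Y+Z,y)-F(Y,y)\le\theta^{-1}\operatorname{Tr}Z\qquad(Z\succeq0),$$

$$|F(0,y)|\le N_0,\qquad |F(Y,y)-F(Y,y')|\le N_0(1+|Y|)|y-y'|^\alpha.$$

*If $v\in C^2(B_2)$, $|v|\le N_0$ and $F(\nabla^2v(y),y)=0$ on $B_2$, then $\|v\|_{C^{2,\alpha}(B_1)}\le C(d,\theta,\alpha,N_0)$.*

*(ii) If also $\alpha\le s$, then (4) has a solution whose $C^{2,\alpha}(\mathbb R^d)$ norm is at most $C(d,s,M,\theta,\beta,\alpha)$.*

We fix $\alpha=\min(\alpha_0,s)$. By the usual verification argument, the solution in (ii) is the optimal value $V$.

### 3.2. Action gaps

The *gap* of action $a$ at state $x$ is

$$g_a(x)=g(x,a)=\beta V(x)-r(x,a)-L_aV(x).$$

It is bounded, continuous and nonnegative, and $\min_ag_a(x)=0$. An action is *optimal at $x$* if its gap there vanishes. We fix a measurable selection $u^*(x)$ of optimal actions. For a control in a system with error $\eta$, Itô's formula gives

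$$V(x_0)-J=G+O(\eta),\qquad\text{where } G:=\int g\,d\xi\in[0,C]. \tag{5}$$

**Definition 2** *An action $b$ is $(\delta,\eta)$-optimal at $x$ if $g_b(y)\le\eta$ for some $y\in B_\delta(x)$. The sensitivity of the problem at $x$ is*

$$\Gamma_\delta(x)=\max\{g_b(y'):\ b\text{ is }(\delta,\eta)\text{-optimal at }x,\ y'\in B_\delta(x)\}.$$

Here $\eta$ is always the error of the system under discussion, so it is zero for the nominal system. The function $\Gamma$ is bounded and upper semicontinuous in $(\delta,x)$. Theorem 1 gives only $\Gamma_\delta\le\eta+C\delta^\alpha$.

## 4. Stabilizing effect of Gaussian noise

### 4.1. The main result

**Theorem 3 (Optimal feedback tolerates errors in the state)** *Let $\delta,\eta\ge0$. Consider a control in a system with error $\eta$ such that, at all times, $\pi_t$ is carried by actions that are $(\delta,\eta)$-optimal at $X_t$. Then, for every initial state,*

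$$V(x_0)-J\le C(\delta^s+\eta).$$

For example, the theorem covers $u_t=u^*(Y_t)$ for any progressively measurable $Y$ with $|Y_t-X_t|\le\delta$. It also covers a lookup table holding one optimal action for each cell of diameter $\delta$. We derive it from an inequality that places no restriction on the control.

**Theorem 4 (Noise induces a margin inequality)** *For every $\kappa>0$ there is $C_\kappa$, depending only on $\kappa,d,s,M,\theta,\beta$, such that every control in a system with error $\eta$ satisfies*

$$\int\Gamma_\delta(x)\,\xi(dx,da)\le\kappa G+C_\kappa(\delta^s+\eta)\qquad\text{for all }\delta\ge0.$$

Thus a controller can spend much time where the optimal action is sensitive to the state only by incurring a large loss.

To prove this, let $k(z)=c_d(1+|z|^2)^{-(d+3)/2}$, normalized to be a probability density. It is even, has a finite second moment, and satisfies $(1+|z|)|\nabla k(z)|\le Ck(z)$. For $R\in(0,1]$ put $k_R(z)=R^{-d}k(z/R)$ and $K_Rf=k_R*f$. Define

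$$S_R(x)=\min_Q\int k_R(y-x)\,|\nabla^2V(y)-Q|^2\,dy,\qquad E_R(x)=R^s+R\sqrt{S_R(x)}.$$

The minimum is over symmetric matrices and is attained at $Q=K_R\nabla^2V(x)$. The term $E_R$ accounts for the dependence of the coefficients on the state.

The proof has two ingredients, which are established in Appendices B and C.

**Proposition 5 (Harnack inequality for action gaps)** *Let $x\in\mathbb R^d$, $R\in(0,1]$ and $a,b\in U$, and put $\Phi=K_Rg_a(x)+E_R(x)$. For all $y,y'\in B_R(x)$,*

$$g_a(y)\le C\Phi,\qquad |g_b(y')-g_b(y)|\le C\Big(\frac{|y'-y|}{R}\Big)^\alpha\big(g_b(y)+\Phi\big).$$

The exponent $\alpha$ is no better than in Theorem 1. The gain is that the variation of a gap is bounded in proportion to the local size of the gaps.

**Proposition 6 (Averaged gaps)** *Let $R\in(0,1]$.*

*(i) For all $x$ and $a$,*

$$\big|r(x,a)+L_aK_RV(x)-\beta V(x)+K_Rg_a(x)\big|\le CE_R(x).$$

*(ii) Every control in a system with error $\eta$ satisfies*

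$$\int\big(K_Rg_a(x)+S_R(x)\big)\,\xi(dx,da)\le C(G+R^s+\eta).$$

**Proof of Theorem 4.** Since $\Gamma_0\le\eta$, assume $\delta>0$. Let $\Lambda\ge1$ and $R=\Lambda\delta$. If $R>1$, then $\Gamma_\delta\le C\le C\Lambda^s\delta^s$. Otherwise Proposition 5 gives, for every $a\in U$,

$$\Gamma_\delta(x)\le C\eta+C\Lambda^{-\alpha}\big(K_Rg_a(x)+E_R(x)\big).$$

Integrate against $\xi(dx,da)$, and use $E_R\le2R^s+S_R$ and Proposition 6(ii). This gives

$$\int\Gamma_\delta\,d\xi\le C\eta+C\Lambda^{-\alpha}(G+\Lambda^s\delta^s).$$

The constant does not depend on $\Lambda$, so we may choose $\Lambda$ with $C\Lambda^{-\alpha}\le\kappa$. ∎

**Proof of Theorem 3.** By hypothesis $g(X_t,\pi_t)\le\Gamma_\delta(X_t)$. Theorem 4 with $\kappa=1/2$ gives $G\le G/2+C(\delta^s+\eta)$. Now use (5). ∎

### 4.2. Regular policies and delayed observations

**Corollary 7 (Regular policies suffice)** *Let $\delta\in(0,1]$, and let $\pi_\delta(x)$ be the law of $u^*(x+\delta Z)$, where $Z$ is standard Gaussian. Then $\pi_\delta$ is smooth, is $C/\delta$-Lipschitz in total variation, and satisfies*

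$$0\le V-V^{\pi_\delta}\le C\delta^s\quad\text{on }\mathbb R^d.$$

*Suppose further that $\mu,A,r$ have uniformly bounded derivatives in $x$ up to an integer order $m\ge2$, where $m>d/2$. Then the loss is $O(\delta^2)$, and for every open ball $\Omega$,*

$$\|V^{\pi_\delta}\|_{H^m(\Omega)}\le C'\delta^{2-m},$$

*with $C'$ independent of $\delta$.*

Up to equivalence of norms, $H^m(\Omega)$ is the Matérn RKHS with parameter $m-d/2$ (Robertson et al., 2026, Section 3.2).

**Proof.** We have $g(x,\pi_\delta(x))\le\mathbb E\,\Gamma_{\delta|Z|}(x)$. Apply Theorem 4 for each value of $Z$ and average. This gives $G\le G/2+C\delta^s\mathbb E|Z|^s$, which proves the loss bound. Differentiating the Gaussian density shows that the $i$-th derivatives of $\pi_\delta$ have total variation at most $C_i\delta^{-i}$.

Under the further assumption we may take $s=2$, and the closed-loop coefficients have $i$-th derivatives at most $C'\delta^{-i}$ for $i\le m$. By Theorem 1(ii) with a single action, $V^{\pi_\delta}$ is a classical solution of its linear equation. Let $T$ be the first order Taylor polynomial of $V$ at a point $x$. The function $v(y)=\delta^{-2}(V^{\pi_\delta}-T)(x+\delta y)$ is bounded by $C'$ on $B_1$. It solves

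$$A:\nabla^2v+\delta\mu\cdot\nabla v-\beta\delta^2v=\beta T-\mu\cdot\nabla T-r,$$

where $T$ and the closed-loop coefficients are evaluated at $x+\delta y$. All of these are bounded in $C^m(B_1)$. Interior Schauder estimates (Gilbarg and Trudinger, 2001, Chapter 6) give $\|v\|_{C^m(B_{1/2})}\le C'$. Hence $|\nabla^iV^{\pi_\delta}(x)|\le C'(1+\delta^{2-i})$ for all $x$ and $i\le m$. ∎

If $U$ is convex, $\mu$ and $A$ are affine in the action, and $r$ is concave in it, then the mean action of $\pi_\delta$ is a smooth deterministic policy that does at least as well.

The next two results are proved in Appendix D.

**Corollary 8 (Delays)** *Let $h\in(0,1]$. Suppose that a control in the nominal system plays, at each time $t$, an action that is optimal at $X_\tau$ for some $\tau\in[(t-h)^+,t]$. Then its loss is at most $Ch^{s/2}$.*

**Proposition 9 (Sharpness, and the need for noise)** *Let $d=1$ and $U=\{-1,1\}$.*

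*(i) Let $\mu=0$, $\sigma=1$ and $r(x,a)=an^{-s}\sin(2\pi nx)$, where $n\ge1$ is an integer. Assumptions 1 and 2 hold uniformly in $n$. From $x_0=0$, the policy $u^*(x+\frac1{2n})$ loses at least $cn^{-s}$, and so does every policy whose mean action is $n$-Lipschitz.*

*(ii) Let $\mu(x,a)=a$, $\sigma=0$ and $r(x,a)=\cos(2\pi x)$. There is $c(\beta)>0$ such that every Lipschitz policy loses at least $c(\beta)$ from some initial state.*

## 5. FAB: a policy optimization algorithm

### 5.1. From value estimates to policies

Value estimation provides function values, but greedy action selection requires second derivatives. Smoothing the estimate and applying Theorem 1 turns a uniform error $\epsilon$ into a loss of order $\epsilon^{\alpha/(2+\alpha)}$. The results above improve this to $\sqrt\epsilon$ for smooth problems.

**Theorem 10 (Greedy policies)** *Let $\hat v$ be measurable with $\|\hat v-V\|_\infty\le\epsilon$, where $0<\epsilon\le1$, and put $R=\epsilon^{1/(s+2)}$. Call $b$ greedy at $y$ if it maximizes $r(y,b)+L_bK_R\hat v(y)$. If a control in a system with error $\eta$ uses only actions that are greedy at some point of $B_R(X_t)$, then*

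$$V(x_0)-J\le C\big(\epsilon^{s/(s+2)}+\eta\big).$$

**Proof.** Differentiating the kernel gives $|L_bK_R(\hat v-V)|\le C\epsilon R^{-2}=CR^s$. By Proposition 6(i), an action $b$ that is greedy at $y$ therefore satisfies

$$K_Rg_b(y)\le K_Rg_a(y)+CE_R(y)\qquad\text{for all }a.$$

Let $|y-x|\le R$. The kernels $k_R(\cdot-x)$ and $k_R(\cdot-y)$ agree up to a constant factor. So do the values at $x$ and $y$ of $K_Rg_a$, $K_Rg_b$ and $E_R$. Take $a=u^*(x)$, for which $g_a(x+Rz)\le\Gamma_{R|z|}(x)$. The first inequality of Proposition 5, applied to $b$, gives

$$g_b(x)\le C\int k(z)\,\Gamma_{R|z|}(x)\,dz+CE_R(x).$$

Integrate against $\xi$. By Theorem 4, Cauchy–Schwarz and Proposition 6(ii),

$$G\le C\kappa G+C_\kappa(R^s+\eta)+CR\sqrt{G+R^s+\eta}.$$

Choose $\kappa$ with $C\kappa\le1/4$, and bound the last term by $\frac14(G+R^s+\eta)+CR^2$. Then $G\le C(R^s+\eta)$, and (5) completes the proof. ∎

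### 5.2. FAB

Now let $\mu,\sigma,r$ be unknown, and let $s$ and $\beta$ be known.

**Assumption 3 (Simulator)** *The action set is finite, and the coefficients are $\mathbb Z^d$-periodic in $x$. The learner may start the system at any state, hold any action for a chosen time, and observe the path and its rewards. The cost is the total simulated time.*

This is stronger than the local access used by Robertson et al. (2026), whose algorithm restarts only from visited states.

Let $w$ be the convolution of $\prod_i(1-|y_i|)^+$ with a smooth, even probability density supported in $[-1,1]^d$. Then $w$ is smooth, nonnegative and supported in $[-2,2]^d$, and $\sum_{j\in\mathbb Z^d}\ell(j)w(y-j)=\ell(y)$ for every affine $\ell$.

**Algorithm 1: Fit And Blur (FAB)**

*Inputs:* an integer $N\ge2\sqrt d$ and a failure probability $p\in(0,1)$.

Set $x_j=j/N$ and $w_j(x)=w(Nx-j)$. Set $\delta=2\sqrt d/N$, $h=N^{-2}$ and $n=\lceil N^{2+2s}\log(2N|U|/p)\rceil$. Estimates and actions are computed for $j\in\{0,\dots,N-1\}^d$ and extended periodically.

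1. **Roll out.** For each $j$ and $a$, simulate $n$ independent paths of length $h$ from $x_j$ with action $a$. Let $\hat r_{j,a},\hat\mu_{j,a},\hat A_{j,a}$ be the sample means of
$$\frac1h\int_0^hr(X_t,a)\,dt,\qquad\frac{X_h-x_j}{h},\qquad\frac{[X]_h}{2h},$$
where $[X]$ is the quadratic variation matrix.
2. **Fit.** Put $\hat f(x,a)=\sum_j\hat f_{j,a}w_j(x)$ for $f\in\{r,\mu,A\}$. Let $\hat L_a$ and $\hat V$ be the generator and optimal value of this model.
3. **Plan.** Compute any measurable $\hat v$ with $\|\hat v-\hat V\|_\infty\le\delta^{s+2}$. Let $a_j$ maximize $\hat r(x_j,a)+\hat L_aK_\delta\hat v(x_j)$.
4. **Blur.** Return the policy $\hat\pi(a\mid x)=\sum_jw_j(x)\,\mathbb I[a_j=a]$.

Step 3 makes no simulator calls and can use any uniformly accurate HJB solver. We do not analyze its running time.

### 5.3. Performance guarantee for FAB

**Theorem 11 (Performance guarantee for FAB)** *Under Assumptions 1–3, FAB uses simulator time at most $C|U|N^{d+2s}\log(2N|U|/p)$. Its output is smooth, is $CN$-Lipschitz in total variation, and is determined by $N^d$ actions. With probability at least $1-p$,*

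$$V(x)-V^{\hat\pi}(x)\le CN^{-s}\qquad\text{for all }x.$$

Accuracy $\epsilon$ thus takes simulator time $\tilde O(|U|\epsilon^{-2-d/s})$ and a table of $O(\epsilon^{-d/s})$ actions. The estimation step is standard. Section 4 is what shows that the policy needs no finer resolution than the data.

The next proposition supplies the statistical part of the proof, and the one after it gives the matching lower bound. Both are proved in Appendix E.

**Proposition 12 (Fitted model)** *The fitted model satisfies Assumption 2. With probability at least $1-p$, for all $a$ and $f\in\{r,\mu,A\}$, we have $\|\hat f(\cdot,a)-f(\cdot,a)\|_\infty\le CN^{-s}$ and $\|\hat f(\cdot,a)\|_s\le C$.*

**Proposition 13 (Lower bound)** *For all $d,s,\beta$ there are $M,c>0$ such that the following holds for all large $N$ divisible by 8. For every algorithm that uses simulator time at most $N^{d+2s}/32$ and returns a policy $\hat\pi$, there is a problem with two actions and $\sigma=I$, satisfying Assumptions 1–3, on which*

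$$\mathbb E\sup_x\big(V(x)-V^{\hat\pi}(x)\big)\ge cN^{-s}.$$

**Proof of Theorem 11.** The simulator time is $N^d|U|nh$, and the regularity of $\hat\pi$ is clear from its formula. On the event of Proposition 12, regard the fitted model as nominal. The true system then has error $\eta=CN^{-s}$.

Since $w_j$ vanishes outside $B_\delta(x_j)$, every action used at $x$ is greedy at a point of $B_\delta(x)$. Theorem 10 with $\epsilon=\delta^{s+2}$ gives $V^{\hat\pi}\ge\hat V-CN^{-s}$. By (5), every control in the true system has return at most $\hat V+C\eta$, so $V\le\hat V+CN^{-s}$. ∎

## 6. Conclusions

Uniformly elliptic noise makes optimal feedback insensitive to errors in the state, to the full order of smoothness of the coefficients, up to order two. This holds even when the action controls the noise. As a result, the regular policies that kernel methods can evaluate are nearly optimal at a sharp rate. In periodic problems with finitely many actions and arbitrary resets, they can also be learned at nearly minimax simulation cost.

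We have assumed bounded, time-independent coefficients, and we have not tracked the dependence of the constants on the dimension. Natural next steps are a parabolic version of Proposition 5 and a model-free algorithm that attains the rate of Theorem 11.

## Appendix A. Freezing the coefficients

In Appendices A–C we write $P=\nabla V$ and $H=\nabla^2V$, and we use the scaled quantities

$$\|f\|^*_{B_\rho(x)}=\sup_{B_\rho(x)}|f|+\rho^\alpha[f]_{\alpha,B_\rho(x)},\qquad\omega_\rho(x)=\rho^\alpha[H]_{\alpha,B_\rho(x)}.$$

Let $L_b^x=A(x,b):\nabla^2+\mu(x,b)\cdot\nabla$ be the generator with its coefficients frozen at $x$.

**Lemma 14** *Fix $x$, $b$ and a symmetric matrix $Q$ with $|Q|\le\|H\|_\infty$. There are an affine function $\ell_b$, with $\ell_b(x)=\beta V(x)-r(x,b)$, and a function $e_b$ such that, on $\mathbb R^d$,*

$$L_b^xV+g_b=\ell_b+e_b,\qquad|e_b(y)|\le C\big(|y-x|^s+|y-x|\,|H(y)-Q|\big). \tag{6}$$

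*If $Q=H(x)$ and $\rho\le8$, then also $\|e_b\|^*_{B_\rho(x)}\le C(\rho^s+\rho\,\omega_\rho(x))$.*

**Proof.** Put $\tilde A(y)=A(y,b)-A(x,b)$ and $\tilde\mu(y)=\mu(y,b)-\mu(x,b)$. By the definition of the gap,

$$L_b^xV+g_b=\beta V-r(\cdot,b)-\tilde A:H-\tilde\mu\cdot P.$$

If $s\le1$, let $\ell_b$ be the constant $\beta V(x)-r(x,b)$. The functions $\beta V-r(\cdot,b)-\ell_b$, $\tilde A$ and $\tilde\mu$ are $s$-Hölder and vanish at $x$. So they are $O(|y-x|^s)$, and their starred norms on $B_\rho(x)$ are $O(\rho^s)$. The functions $H$ and $P$ are bounded and have bounded starred norms. Both claims follow, because the starred norm is submultiplicative.

If $s>1$, put

$$f=\beta V-r(\cdot,b)-\tilde A:Q-\tilde\mu\cdot P(x),$$

so that $\|f\|_s\le C$. Let $\ell_b$ be the first order Taylor polynomial of $f$ at $x$. Then

$$e_b=(f-\ell_b)-\tilde A:(H-Q)-\tilde\mu\cdot(P-P(x)).$$

The three terms are bounded by constant multiples of $|y-x|^s$, $|y-x||H(y)-Q|$ and $\min(|y-x|^2,1)$. When $Q=H(x)$, their starred norms are $O(\rho^s)$, $O(\rho\,\omega_\rho(x))$ and $O(\rho^2)$. ∎

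## Appendix B. Proof of Proposition 5

The first lemma is the core of the argument. It subtracts from the optimal value the value of holding one action until the state leaves a ball. Measured against this constant policy, the gap of every other action is a harmonic function. Such a function may be very large, but it is bounded below, so the classical Harnack inequality applies to it.

**Lemma 15** *Let $u\in C^2(B_4)$. For $b\in U$, let $A_b$ be a constant matrix with $\theta I\preceq A_b\preceq\theta^{-1}I$, let $\ell_b$ be affine, and let $\|e_b\|^*_{B_4}\le1$. Put*

$$\gamma_b=\ell_b+e_b-A_b:\nabla^2u.$$

*Suppose that $\inf_b\gamma_b=0$ on $B_4$, and that $\gamma_a\le1$ on $B_4$ for some $a$. Then, for all $b$ and all $y,y'\in B_1$,*

$$|\gamma_b(y')-\gamma_b(y)|\le C|y'-y|^\alpha\big(1+\gamma_b(y)\big).$$

No bound on $u$ or on the functions $\ell_b$ is assumed.

**Proof.** Let $u_0$ solve $A_a:\nabla^2u_0=\ell_a$ in the interior of $B_4$, with $u_0=u$ on the boundary. It is smooth in the interior. The function $v=u-u_0$ vanishes on the boundary and satisfies $|A_a:\nabla^2v|=|e_a-\gamma_a|\le2$. By the maximum principle, $|v|\le C$.

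Define $f_b=\ell_b-A_b:\nabla^2u_0$. Then $f_a=0$ and

$$\gamma_b=f_b+e_b-A_b:\nabla^2v. \tag{7}$$

Constant coefficient operators commute, so $A_a:\nabla^2f_b=-A_b:\nabla^2\ell_a=0$. Thus $f_b$ is harmonic in the coordinates $A_a^{-1/2}y$.

Choose a smooth probability density $\zeta$ that is radial in these coordinates, is supported in $B_{1/2}$, and has $C^2$ norm at most $C$. By the mean value property, (7) and $\gamma_b\ge0$, we have on $B_3$

$$f_b=\zeta*f_b\ge(A_b:\nabla^2\zeta)*v-1\ge-C_1.$$

Harnack's inequality and the gradient estimate for the nonnegative harmonic function $f_b+C_1$ now give

$$\sup_{B_2}|\nabla f_b|\le C\big(f_b(y)+C_1\big)\qquad\text{for every }y\in B_2. \tag{8}$$

For $y\in B_2$ define

$$F(Y,y)=\sup_b\big[A_b:Y-f_b(y)-e_b(y)\big].$$

This operator is convex and satisfies the ellipticity condition of Theorem 1(i). Also $-1\le F(0,y)\le C_1+1$, and $F(\nabla^2v(y),y)=0$ by (7).

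It remains to check the dependence on $y$. For given $Y$ and $y$, the supremum may be restricted to those $b$ that do at least as well as $a$. Since $f_a=0$, these satisfy $f_b(y)\le C(1+|Y|)$. By (8), each such $f_b$ is $C(1+|Y|)$-Lipschitz on $B_2$. Using the same actions at $y'\in B_2$ gives

$$F(Y,y)-F(Y,y')\le C(1+|Y|)|y-y'|^\alpha,$$

and the reverse bound follows by symmetry.

Theorem 1(i) now yields $\|v\|_{C^{2,\alpha}(B_1)}\le C$. By (7), $f_b(y)\le\gamma_b(y)+C$ for $y\in B_1$. The claim follows from (7) and (8). ∎

The second lemma replaces a supremum by an average.

**Lemma 16** *Let $\phi\ge0$ be continuous on $B_{2T}(x)$, and let $\lambda\ge0$. Suppose that*

$$|\phi(y')-\phi(y)|\le C_0\Big(\frac{|y'-y|}\rho\Big)^\alpha\Big(\sup_{B_{4\rho}(y)}\phi+\lambda\Big)$$

*whenever $B_{4\rho}(y)\subset B_{2T}(x)$ and $y'\in B_\rho(y)$. Then*

$$\sup_{B_T(x)}\phi\le C(C_0,\alpha,d)\Big(T^{-d}\int_{B_{2T}(x)}\phi+\lambda\Big).$$

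**Proof.** Put $D(y)=2T-|y-x|$, and let $y_0$ maximize $D^d\phi$ on $B_{2T}(x)$. Then

$$\sup_{B_T(x)}\phi\le T^{-d}D(y_0)^d\phi(y_0).$$

We are done if $D(y_0)=0$ or $\phi(y_0)\le\lambda$. Otherwise let $\rho=D(y_0)/8$. On $B_{4\rho}(y_0)$ we have $D\ge D(y_0)/2$, and hence $\phi\le2^d\phi(y_0)$. Choose $c\le1$ with $C_0c^\alpha(2^d+1)\le1/2$. The hypothesis gives $\phi\ge\phi(y_0)/2$ on $B_{c\rho}(y_0)$. Therefore $\int_{B_{2T}(x)}\phi\ge c'D(y_0)^d\phi(y_0)$. ∎

**Proof of Proposition 5.** Put $\bar s=\min(s,1)$.

*Step 1: a local bound for the Hessian.* We claim that, for all $z\in\mathbb R^d$, $\rho\le8$ and symmetric $Q$,

$$\omega_\rho(z)\le C\Big(\sup_{B_{2\rho}(z)}|H-Q|+\rho^{\bar s}\Big). \tag{9}$$

Let $T$ be the second order Taylor polynomial of $V$ at $z$, and let $\lambda=\sup_{B_{2\rho}(z)}|H-H(z)|+\rho^{\bar s}$. The function $v(y)=(V-T)(z+\rho y)/(\lambda\rho^2)$ is bounded by $2$ on $B_2$. It solves $F(\nabla^2v,y)=0$, where, with $\tilde y=z+\rho y$,

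$$F(Y,y)=\frac1\lambda\max_b\Big[A(\tilde y,b):\big(H(z)+\lambda Y\big)+\mu(\tilde y,b)\cdot P(\tilde y)+r(\tilde y,b)-\beta V(\tilde y)\Big].$$

Here $F(0,0)=0$, and

$$|F(Y,y)-F(Y,y')|\le C\rho^{\bar s}(\lambda^{-1}+|Y|)|y-y'|^\alpha\le C(1+|Y|)|y-y'|^\alpha.$$

Theorem 1(i) gives $\omega_\rho(z)\le C\lambda$. This proves (9), since $|H-H(z)|\le2\sup_{B_{2\rho}(z)}|H-Q|$ on $B_{2\rho}(z)$.

Now take $Q=K_RH(x)$. By (9), Lemma 16 applies to $\phi=|H-Q|$ with $T=16R$ and $\lambda=R^{\bar s}$. Since $k_R\ge cR^{-d}$ on $B_{32R}$, it gives

$$\sup_{B_{16R}(x)}|H-Q|\le C\big(\sqrt{S_R(x)}+R^{\bar s}\big).$$

By (9), the same bound holds for $\omega_{8R}(x)$. As $1+\bar s\ge s$, we conclude that

$$\rho^s+\rho\,\omega_{4\rho}(z)\le CE_R(x)\qquad\text{whenever }B_{4\rho}(z)\subset B_{8R}(x). \tag{10}$$

*Step 2: a local bound for the gaps.* Let $B_{4\rho}(z)\subset B_{8R}(x)$, and apply Lemma 14 at $z$ with $Q=H(z)$. The drift term $\mu(z,b)\cdot P(y)$ of $L_b^zV$ is an affine function plus

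$$\mu(z,b)\cdot\big(P(y)-P(z)-H(z)(y-z)\big),$$

and this remainder has starred norm at most $C\rho\,\omega_{4\rho}(z)$ on $B_{4\rho}(z)$. By (10), we can therefore write

$$g_b=\ell_b'+e_b'-A(z,b):H,\qquad\|e_b'\|^*_{B_{4\rho}(z)}\le C_2E_R(x),$$

for all $b$, with $\ell'_b$ affine. Put $\lambda=\sup_{B_{4\rho}(z)}g_a+C_2E_R(x)$. Apply Lemma 15 to $u(y)=V(z+\rho y)/(\lambda\rho^2)$ and $\gamma_b(y)=g_b(z+\rho y)/\lambda$. For all $b$ and all $y,y'\in B_\rho(z)$, we obtain

$$|g_b(y')-g_b(y)|\le C\Big(\frac{|y'-y|}\rho\Big)^\alpha\Big(g_b(y)+\sup_{B_{4\rho}(z)}g_a+E_R(x)\Big). \tag{11}$$

*Step 3: conclusion.* By (11) with $b=a$, Lemma 16 applies to $\phi=g_a$ with $T=4R$ and $\lambda=E_R(x)$. Since $g_a\ge0$ and $k_R\ge cR^{-d}$ on $B_{8R}$, it gives

$$\sup_{B_{4R}(x)}g_a\le C\Phi.$$

This is the first claim. Substituting it into (11), with $z=x$ and $\rho=R$, gives the second. ∎

## Appendix C. Proof of Proposition 6

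Fix $x$ and $a$, and write $\bar P=K_RP(x)$ and $\bar H=K_RH(x)$. Apply Lemma 14 with $Q=\bar H$. By (6) and Cauchy–Schwarz,

$$K_R|e_a|(x)\le CE_R(x). \tag{12}$$

**Part (i).** The frozen operator commutes with $K_R$, and $K_R$ preserves affine functions. Hence

$$L_aK_RV(x)=K_R(L_a^xV)(x)=-K_Rg_a(x)+\beta V(x)-r(x,a)+K_Re_a(x).$$

Now use (12).

**Part (ii).** We apply (3) to two test functions. Put

$$I=\int K_Rg_a(x)\,\xi(dx,da),\qquad\Sigma=\int S_R(x)\,\xi(dx,da).$$

Both are finite, and $\int E_R\,d\xi\le C(R^s+R\sqrt\Sigma)$.

The first test function is $\psi=K_RV-V$. Its first two derivatives are bounded by $C$, and $|\psi|\le CR^2$ because $k$ is even. Part (i) says that

$$L_a\psi(x)=g_a(x)-K_Rg_a(x)+O(E_R(x)).$$

So (3) gives

$$I\le G+C\big(R^s+\eta+R\sqrt\Sigma\big). \tag{13}$$

The second test function is the local variance of the gradient,

$$\Theta=K_R(|P|^2)-|K_RP|^2.$$

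It is smooth, and $0\le\Theta\le CR^2$ because $P$ is Lipschitz. Let $L=A_0:\nabla^2+\mu_0\cdot\nabla$ be any constant coefficient operator with $A_0$ symmetric. We claim that

$$L\Theta(x)=2\int k_R(y-x)\operatorname{Tr}\big[(H(y)-\bar H)A_0(H(y)-\bar H)\big]\,dy-2\int\chi(y)\,LV(y)\,dy, \tag{14}$$

where $\chi(y)=\operatorname{div}_y\big[k_R(y-x)(P(y)-\bar P)\big]$.

Suppose first that $V$ is smooth with bounded derivatives. Apply the identity

$$L|q|^2=2\operatorname{Tr}\big[(\nabla q)A_0(\nabla q)^T\big]+2q\cdot Lq$$

to $q=P$ and to $q=K_RP$. The trace terms combine into the first integral of (14). The others combine into $2\int k_R(y-x)(P(y)-\bar P)\cdot\nabla LV(y)\,dy$, and integration by parts gives the second integral. For fixed $R$, both sides of (14) are continuous in $V$ with respect to the $C_b^2$ norm. So (14) extends to $V\in C^{2,\alpha}(\mathbb R^d)$ by mollification.

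We need two properties of $\chi$. First, $|P(y)-\bar P|\le C(R+|y-x|)$ and $(R+|z|)|\nabla k_R(z)|\le Ck_R(z)$, so

$$|\chi(y)|\le Ck_R(y-x).$$

Second, for every affine $\ell$,

$$\int\chi\,\ell=-\nabla\ell\cdot\int k_R(y-x)(P(y)-\bar P)\,dy=0.$$

By the first property and (14), $|L\Theta|\le C(|A_0|+|\mu_0|)$. Thus $\nabla\Theta$ and $\nabla^2\Theta$ are bounded by $C$, uniformly in $R$.

Now take $L=L_a^x$, so that $LV=\ell_a+e_a-g_a$. Ellipticity, the two properties and (12) give

$$L_a\Theta(x)\ge2\theta S_R(x)-CK_Rg_a(x)-CE_R(x).$$

Applying (3) to $\Theta$ and then using (13), we get

$$\Sigma\le C\big(I+R^s+\eta+R\sqrt\Sigma\big)\le C(G+R^s+\eta)+CR\sqrt\Sigma.$$

Since $CR\sqrt\Sigma\le\Sigma/2+C^2R^2/2$ and $R^2\le R^s$, it follows that $\Sigma\le C(G+R^s+\eta)$. By (13), the same bound holds for $I$. ∎

## Appendix D. Proofs of Corollary 8 and Proposition 9

**Proof of Corollary 8.** For $t\ge h$, put $D_t=\sup_{t-h\le\tau\le t}|X_\tau-X_{t-h}|$. The current state and a state at which $u_t$ is optimal both lie within $D_t$ of $X_{t-h}$. Hence $g(X_t,u_t)\le\Gamma_{D_t}(X_{t-h})$.

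The coefficients are bounded, so the Burkholder–Davis–Gundy inequality gives $\mathbb E[D_t^4\mid\mathcal F_{t-h}]\le Ch^2$. Splitting according to the dyadic size of $D_t/\sqrt h$ and using Markov's inequality,

$$\mathbb E\big[g(X_t,u_t)\mid\mathcal F_{t-h}\big]\le C\sum_{j\ge0}16^{-j}\,\Gamma_{2^j\sqrt h}(X_{t-h}).$$

The times $t<h$ contribute at most $Ch$ to $G$. By Theorem 4,

$$G\le Ch+C\sum_{j\ge0}16^{-j}\big(\kappa G+C_\kappa2^{js}h^{s/2}\big).$$

For small enough $\kappa$ this gives $G\le Ch^{s/2}$. ∎

**Proof of Proposition 9.** Write $\bar u(x)\in[-1,1]$ for the mean action of the policy.

(i) Put $f(x)=n^{-s}\sin(2\pi nx)$, so that $\|f\|_s$ is bounded uniformly in $n$. The dynamics are uncontrolled, so $g(x,a)=|f(x)|-af(x)$. The discounted occupation density from $0$ is $(2\beta)^{-1/2}e^{-\sqrt{2\beta}|x|}$. The loss is therefore at least $c\int_{-1}^1(|f|-\bar uf)\,dx$.

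For the shifted policy, $\bar u=-\operatorname{sign}f$ almost everywhere, which gives the claim. For an $n$-Lipschitz $\bar u$, consider the period of $f$ centered at a point $j/n$. If $\bar u(j/n)\le0$, then $\bar u\le1/2$ on its right half, where $f\ge0$. Otherwise $\bar u\ge-1/2$ on its left half, where $f\le0$. In both cases the integrand is at least $|f|/2$ on one half of the period. Summing over the periods contained in $[-1,1]$ gives a loss of at least $cn^{-s}$.

(ii) It is optimal to move to the nearest integer at unit speed and remain there. Hence $V(1/4)=V(3/4)>0$, and the continuous function $V(x)-\cos(2\pi x)/\beta$ has a positive minimum on $[1/4,3/4]$.

If $\bar u$ vanishes at a point of this interval, the trajectory from that point is constant and loses at least this minimum. Otherwise we may assume by symmetry that $\bar u>0$ on the interval. The trajectory from $1/4$ then collects nonpositive reward until it reaches $3/4$, which takes time at least $1/2$. Its loss is at least $(1-e^{-\beta/2})V(1/4)$. ∎

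## Appendix E. Proofs of Propositions 12 and 13

**Proof of Proposition 12.** We have $[X]_h/(2h)=h^{-1}\int_0^hA(X_t,a)\,dt$. So $\hat A(x,a)$ is an average of values of $A$, and Assumption 2 holds for it.

Let $f$ be one coordinate of $r(\cdot,a)$, $\mu(\cdot,a)$ or $A(\cdot,a)$, and let $\hat f_j$ be its estimate at $x_j$. The statistic recorded from one path is $h^{-1}\int_0^hf(X_t)\,dt$. For the drift there is an additional term, equal to $h^{-1}$ times a continuous martingale with quadratic variation at most $Ch$. The centered statistic is therefore sub-Gaussian with variance proxy $C/h$.

For $t\le1$ we have $|\mathbb E(X_t-x_j)|\le Mt$ and $\mathbb E|X_t-x_j|^s\le Ct^{s/2}$. By Taylor's theorem, the mean of the statistic is $f(x_j)+O(h^{s/2})$. A union bound over the $N^d|U|(1+d+d^2)$ estimates shows that, with probability at least $1-p$, all of them satisfy

$$|\hat f_j-f(x_j)|\le Ch^{s/2}+C\sqrt{\frac{\log(2N|U|/p)}{nh}}\le CN^{-s}.$$

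Assume this event. Let $T_x$ be the Taylor polynomial of $f$ at $x$, which is constant if $s\le1$ and affine otherwise. The weights reproduce affine functions, so

$$\hat f-T_x=\sum_j\big(\hat f_j-T_x(x_j)\big)w_j.$$

On $B_{1/N}(x)$ only boundedly many terms are nonzero, and their coefficients are $O(N^{-s})$. Hence $|\nabla^i(\hat f-T_x)|\le CN^{i-s}$ there, for $i=0,1,2$.

In particular $|\hat f-f|\le CN^{-s}$ everywhere, and $|\nabla\hat f-\nabla f|\le CN^{1-s}$ if $s>1$. The derivative bounds control the Hölder quotient in $\|\hat f\|_s$ for points at distance at most $1/N$. Comparison with $f$ controls it for points farther apart. ∎

**Proof of Proposition 13.** We use Assouad's method (see Tsybakov, 2009). Let $U=\{0,1\}$, $\sigma=I$, $V_0(x)=\sin(2\pi x_1)$ and $r=\beta V_0-\frac12\Delta V_0$.

Tile $[0,1/8]\times[0,1]^{d-1}$ by $m=N^d/8$ cubes of side $1/N$. On these cubes $\partial_1V_0\ge1$. Fix a nonzero smooth function with values in $[0,1]$ and support in the open unit cube. Let $\zeta_i$ be its rescaled copy on cube $i$, extended periodically. For $\tau\in\{-1,1\}^m$ and $\gamma=N^{-s}$, put

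$$\mu_\tau(x,a)=a\gamma\sum_i\tau_i\zeta_i(x)\,(1,0,\dots,0)^T.$$

Assumption 1 holds with $M$ independent of $N$ and $\tau$.

Run a policy $\pi$ from a uniform point of $[0,1]^d$. Since $V_0$ has mean zero, Itô's formula shows that the return is

$$\mathbb E\int_0^\infty e^{-\beta t}\mu_\tau(X_t,\pi(X_t))\cdot\nabla V_0(X_t)\,dt.$$

By Girsanov's theorem and Pinsker's inequality, the law of $X_t$ is within $\gamma\sqrt t$ in total variation of the law of $X_0+W_t$. The integrand is $O(\gamma)$, so replacing $X_t$ by $X_0+W_t$ changes the return by $O(\gamma^2)$. Also, $X_0+W_t$ is uniform modulo $\mathbb Z^d$. The return therefore equals

$$\gamma\sum_i\tau_ic_iq_i+O(\gamma^2),\qquad c_i=\frac1\beta\int_{[0,1]^d}\zeta_i\,\partial_1V_0\ge\frac cm.$$

Here $q_i\in[0,1]$ is an average of $\pi(1\mid\cdot)$ with weights that do not depend on $\tau$. Compare with the policy that plays $1$ exactly on the cubes with $\tau_i=1$ and their periodic copies. This gives

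$$\sup_x(V-V^\pi)(x)\ge\frac{c\gamma}m\sum_i\big|q_i-\mathbb I[\tau_i=1]\big|-C\gamma^2. \tag{15}$$

Let $\mathbb P_\tau$ be the law of the algorithm's observations and output. Let $\tau^i$ be $\tau$ with its $i$-th sign reversed, and let $T_i$ be the simulated time spent in cube $i$ and its copies. By Girsanov's theorem,

$$\mathrm{KL}(\mathbb P_\tau\,\|\,\mathbb P_{\tau^i})\le2\gamma^2\,\mathbb E_\tau T_i.$$

We have $\sum_iT_i\le N^{d+2s}/32=m/(4\gamma^2)$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\tau$ and $\mathbb P_{\tau^i}$, averaged over $\tau$ and $i$, is at most $1/2$.

When $\tau_i=1$, the sum $\mathbb E_\tau(1-q_i)+\mathbb E_{\tau^i}q_i$ is at least one minus the distance between these two laws. So the average over $\tau$ and $i$ of $\mathbb E_\tau|q_i-\mathbb I[\tau_i=1]|$ is at least $1/4$. By (15), for some $\tau$ the expected loss is at least $c\gamma/4-C\gamma^2$. This is at least $c\gamma/8$ for large $N$. ∎
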